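\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Poi}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Certified Recovery in the Data Block Model\\ with Untrusted Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
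\maketitle

\begin{abstract}
Vertex data can make exact community recovery possible where the graph alone is not enough. In the data block model the threshold is given by the Chernoff--TV divergence $D$, provided that the data obey the model down to events of polynomially small probability. We determine how much of this gain remains when the data may have been forged by someone who knows the communities and a public fraction $\rho$ of the edges. An algorithm must return a partition together with a bound on its number of errors, and the bound must be correct whoever wrote the data. For any fixed number of communities and any data channel, the smallest bound attainable on honest data is $n^{\max\{1-D,B\}+o(1)}$, where $B$ is an explicit concealment exponent. Exact recovery can be certified if $\min\{D,\kappa_\rho\}>1$ and cannot if $\min\{D,\kappa_\rho\}<1$, where $\kappa_\rho$ runs from a Kullback--Leibler divergence at $\rho=0$ to the Chernoff--Hellinger divergence as $\rho\to1$. A polynomial-time algorithm attains both limits, without knowing the channel when the alphabet has size $n^{o(1)}$. As a special case we obtain the sharp boundary for testing whether a proposed partition is the true one.
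\end{abstract}

\section{Introduction}

\subsection{Motivation and Context}
The stochastic block model (SBM) is the standard setting for asking what a network reveals about its communities. When degrees are of order $\log n$, every label can be recovered once the Chernoff--Hellinger (CH) divergence $I$ between the closest two communities exceeds $1$ \citep{ABH,MNS,AS}. The data block model (DBM) of \citet{AAV} attaches to each vertex a file whose law depends on the community of that vertex. \citet{ADJP} showed that the files replace $I$ by a larger quantity, the Chernoff--TV divergence $D$.

The same paper shows that data can move the threshold only if they are almost perfectly reliable: their laws under two communities must be at total variation distance polynomially close to $1$. A decoder that profits from the data therefore lets them overrule the graph, on the strength of model probabilities of order $n^{-c}$. In applications, files are reported by the users, bought from a third party, or produced by a classifier. Nobody can vouch for such probabilities, and in fraud detection one expects them to be violated on purpose. How much of the benefit of side information can the holder of the graph establish without taking the data on trust?

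We require an algorithm to output a partition and a \emph{radius}, which is an upper bound on its number of errors. The radius must be correct with high probability for every source of data, including a forger who knows all the communities and all the public edges. Subject to this, it should be as small as possible when the data are honest. Radius zero certifies exact recovery.

There is a large region in which the graph cannot find the partition but can confirm it, and there the whole Chernoff--TV gain is available with no trust at all. There is also a region in which honest data give exact recovery, and yet no algorithm can rule out polynomially many errors. We locate the boundary and find the exponent of that polynomial.

\subsection{Further Related Work}
Sharp thresholds with side information have been obtained for noisy and erased labels \citep{SN}, for Gaussian covariates \citep{AFW}, and for more general attributes \citep{DFF,GJ,ADJP}. These works assume that the data follow the model. Robust community detection, as in \citet{LM}, limits the number of corruptions. Here every file may be forged, but the graph is intact. Whether metadata agree with the communities of a network is an old concern in network science \citep{NC,PLC}, and confidence sets built from the graph alone appear in \citet{KvW}.

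The closest work is that of \citet{GVNS}, who test whether a given bisection is the planted one. They show that detecting $n^\beta$ changed labels, for $\beta<1/2$, takes a signal-to-noise ratio of order $\log n$, as recovery does. Their results hold up to constant factors. Corollary~\ref{cor:test} gives the sharp boundary in the logarithmic-degree regime, for any fixed number of communities.

Several of our ideas come from elsewhere. The concealment exponent contains a detection boundary for sparse mixtures, of the kind found by \citet{Ingster} and \citet{DJ} and generalized by \citet{CW}. Bounding the size of an honest confidence set through an indistinguishable alternative is classical \citep{Li,Low}. Lemma~\ref{lem:prony} uses the annihilating filter of Prony's method, and we estimate rates by the method of moments \citep{Lindsay}. Edge splitting, and revealing the labels outside a small set, are used by \citet{AS}. That checking a statistical claim can be easier than deriving it is the theme of \citet{GRSY}.

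\subsection{Our Contributions}
\begin{enumerate}
\item We introduce the concealment exponent $B$ and prove that the optimal radius is $n^{\max\{1-D,B\}+o(1)}$ (Theorems~\ref{thm:ach} and~\ref{thm:conv}). The channel and its alphabet may vary with $n$ in any way.
\item We show that the threshold for certified exact recovery is $\min\{D,\kappa_\rho\}=1$ (Corollary~\ref{cor:exact}). For two symmetric communities and no public edges, $\kappa_0\ge4I$. A partition can then be confirmed with at most a quarter of the degree needed to find it.
\item We give a polynomial-time algorithm that attains these limits. It uses the channel only to quantize large alphabets.
\item We determine how many wrong labels a proposed partition can contain without being exposed (Corollary~\ref{cor:test}). When $I<1$, any positive fraction of private edges brings this number down to at most $n^{(1-I)/2+o(1)}$, the square root of the number of errors made from the graph alone.
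\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the problem and Section~\ref{sec:prelim} gathers tools. Section~\ref{sec:main} contains the new exponents, the main theorems, the algorithm and the proofs. Section~\ref{sec:num} evaluates the formulas in an example, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $\ell=\log n$ and $x_+=\max\{x,0\}$. The product Poisson law with mean vector $\mu$ is $\Poi_\mu$, and $\mathbf 1_j$ is the $j$-th unit vector. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. For $x,x'\in[k]^n$, $\dist(x,x')$ is the Hamming distance minimized over permutations of $[k]$.

\section{Models and Definitions}\label{sec:model}

Fix $k\ge2$, a prior $P=(p_1,\dots,p_k)$ with positive entries, a symmetric matrix $\mathbf Q$ with positive entries and distinct columns, and $\rho\in[0,1)$. Let $\mu_s=(p_jQ_{js})_{j\in[k]}$ and $\bar\mu_s=(1-\rho)\mu_s$.

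\begin{definition}[Marked SBM]
The labels $X_1,\dots,X_n$ are i.i.d.\ with law $P$. Given the labels, each pair $\{i,i'\}$ is an edge independently with probability $Q_{X_iX_{i'}}\ell/n$. Each edge is independently marked \emph{public} with probability $\rho$ and \emph{private} otherwise. We write $G_n$ for the marked graph and $G^{\rm pub}$ for its public part.
\end{definition}

\begin{definition}[Sources]
Let $\cU=\cU^{(n)}$ be a finite alphabet. A \emph{source} is any way of generating $U^n\in\cU^n$ from $(X^n,G^{\rm pub})$ and independent randomness. A \emph{channel} $K$ consists of pmfs $K_1,\dots,K_k$ on $\cU$, which may depend on $n$. The \emph{honest source} for $K$ draws the files $U_i\sim K_{X_i}$ independently.
\end{definition}

The honest source gives the DBM. When $\rho=0$, a general source keeps only the Markov chain $G_n\leftrightarrow X^n\leftrightarrow U^n$ from the DBM. When $\rho>0$ that assumption is dropped as well.

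\begin{example}
A platform holds a friendship graph, part of which is visible to outsiders. A vendor sells it a predicted community and a confidence score for every user. The vendor may have used the visible edges, and may have planted false predictions. Every such behaviour is a source.
\end{example}

\begin{definition}[Certifiers]
A \emph{certifier} is a possibly randomized map from $(G_n,U^n)$ to a labeling $\hat X^n$ and an integer $\hat r\ge0$. It is \emph{valid at level $\zeta\in[0,1)$} if
\[
\sup_{\text{sources}}\PP\bigl(\dist(\hat X^n,X^n)>\hat r\bigr)\le\zeta+o(1).
\]
\emph{Certified exact recovery} is solvable for $K$ if some certifier that is valid at level $0$ has $\hat r=0$ w.h.p.\ under the honest source for $K$.
\end{definition}

\section{Preliminaries}\label{sec:prelim}

For $y\in\mathbb R_+^k$, positive vectors $\mu,\mu'$ and real $\lambda$, put
\[
\Gamma(y\|\mu)=\sum_j\Bigl(y_j\log\frac{y_j}{\mu_j}-y_j+\mu_j\Bigr),\qquad
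C_\lambda(\mu,\mu')=\sum_j\bigl(\lambda\mu_j+(1-\lambda)\mu'_j-\mu_j^\lambda(\mu'_j)^{1-\lambda}\bigr).
\]
The function $\Gamma(\cdot\|\mu)$ is convex and nonnegative, vanishes only at $\mu$, and tends to infinity. Expanding both sides gives
\begin{equation}\label{eq:tilt}
\lambda\Gamma(y\|\mu)+(1-\lambda)\Gamma(y\|\mu')=\Gamma\bigl(y\,\big\|\,\mu^\lambda(\mu')^{1-\lambda}\bigr)+C_\lambda(\mu,\mu').
\end{equation}
The CH divergence of the model is $I=\min_{s\ne t}\max_{\lambda\in[0,1]}C_\lambda(\mu_s,\mu_t)$. We use the following result on almost exact recovery.

\begin{theorem}[\citealp{AS}]\label{thm:AS}
For every fixed $\gamma>0$ there is a polynomial-time algorithm which, given an SBM graph with prior $P$ and edge probabilities $\gamma\mathbf Q\ell/n$, outputs $\sigma$ with $\dist(\sigma,X^n)=o(n)$ w.h.p.
\end{theorem}

\begin{definition}[Chernoff--TV separation, \citealp{ADJP}]
For a channel $K$, let
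\begin{equation}\label{eq:D}
D=\min_{s\ne t}\ \liminf_{n\to\infty}\ -\frac1\ell\log\sum_{u\in\cU}\min_{\lambda\in[0,1]}K_s(u)^\lambda K_t(u)^{1-\lambda}\,n^{-C_\lambda(\mu_s,\mu_t)} .
\end{equation}
\end{definition}

With trusted data, the threshold for exact recovery is $D=1$ \citep{ADJP}. Our proofs do not use this fact.

\begin{definition}[Quantizers]
A \emph{quantizer} is a map $T:\cU\to\cV$ with $|\cV|=n^{o(1)}$. Write $K_s(v)=K_s(T^{-1}(v))$ and
\[
a_s(v)=\min\{2,\,-\log K_s(v)/\ell\}.
\]
The quantizer is \emph{sufficient} for $K$ if each cell $T^{-1}(v)$ carries a pmf $\nu_v$ such that
\begin{equation}\label{eq:suff}
K_s\ge\tfrac13\,n^{-a_s(v)}\nu_v\qquad\text{whenever }a_s(v)<2 .
\end{equation}
\end{definition}

\begin{lemma}
Every channel has a sufficient quantizer. If $|\cU|=n^{o(1)}$, the identity is sufficient for all channels.
\end{lemma}
\begin{proof}
The second claim is immediate. For the first, let $K^*(u)=\max_sK_s(u)$. Put the symbols with $K^*(u)=0$ in one cell, and for the others let
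\[
T(u)=\bigl(\lfloor\min\{\log(K^*(u)/K_s(u)),\,3\ell\}\rfloor\bigr)_{s\in[k]}.
\]
Take $\nu_v$ proportional to $K^*$ on the cell. If the $s$-th entry of $v$ is $\lfloor3\ell\rfloor$, then $K_s(v)\le3kn^{-3}$, so $a_s(v)=2$ for large $n$. Otherwise $K_s/K^*$ varies by a factor less than $3$ on the cell, which gives \eqref{eq:suff}.
\end{proof}

The rate functions of the public and private degree profiles are
\[
f_s(z)=\Gamma(z\|\rho\mu_s),\qquad g_s(y)=\Gamma(y\|\bar\mu_s).
\]
When $\rho=0$, the variable $z$ takes only the value $0$, and $f_s=0$.

Let $Q_{\max}$ be the largest entry of $\mathbf Q$. Fix a constant $M$ with two properties. First, all $f_s$ and $g_s$ exceed $1$ outside $[0,M-1]^k$. Second, a Poisson variable, or a sum of independent Bernoulli variables, with mean at most $2Q_{\max}\ell$ exceeds $M\ell$ with probability at most $n^{-3}$. In particular all degrees are at most $M\ell$ w.h.p. Let $\cB=\mathbb Z^k\cap[0,M\ell]^k$. Bold letters $\bz,\by$ denote points of $\cB$, and then $z=\bz/\ell$ and $y=\by/\ell$. Stirling's formula gives
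\begin{equation}\label{eq:stirling}
\Poi_{\theta\ell}(\by)=n^{-\Gamma(y\|\theta)+o(1)},
\end{equation}
uniformly over $\by\in\cB$ and positive $\theta$. We also need to know how many vertices have a given profile, up to the natural fluctuations.

\begin{lemma}[Profile counts]\label{lem:count}
Fix labels $x\in[k]^n$, a partition $\sigma\in[k]^n$ with classes of size $\Omega(n)$, a graph $F$ of maximum degree at most $M\ell$, and a constant $c>0$. Let each pair $\{i,i'\}\notin F$ be an edge independently with probability $cQ_{x_ix_{i'}}(\ell/n)(1+O(\ell/n))$. Let $Y_i$ be the vector counting these edges from $i$ to each class of $\sigma$, and let
\[
\theta_{sj}=\frac cn\sum_{i:\sigma_i=j}Q_{sx_i}.
\]
For a set $A$ of vertices with label $s$ and for $\by\in\cB$, put $N=|\{i\in A:Y_i=\by\}|$ and $m=|A|\,\Poi_{\theta_s\ell}(\by)$. Then
\[
\E N=m\bigl(1+O(\ell^2/n)\bigr),\qquad \E(N-m)^2=O(\ell m).
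\]
\end{lemma}
\begin{proof}
The coordinates of $Y_i$ are independent. Coordinate $j$ is a sum of Bernoulli variables with parameters $w_h=O(\ell/n)$. Put $w'_h=w_h/(1-w_h)$. Both $\sum w_h$ and $\sum w_h'$ equal $\theta_{sj}\ell+O(\ell^2/n)$. The probability of the value $d\le M\ell$ is
\[
\prod_h(1-w_h)\,\frac{(\sum_hw'_h)^d}{d!}
\]
times the probability that $d$ independent draws with weights $w'_h$ are distinct. The latter is $1-O(\ell^2/n)$. Hence $\PP(Y_i=\by)=\Poi_{\theta_s\ell}(\by)(1+O(\ell^2/n))$, which gives the mean.

For $i\ne i'$, the profiles $Y_i$ and $Y_{i'}$ are independent given the state of the pair $\{i,i'\}$. In either state, $Y_i=\by$ has probability $O(\Poi_{\theta_s\ell}(\by))$, since $\Poi_{\theta_s\ell}(\by-\mathbf 1_j)=O(\Poi_{\theta_s\ell}(\by))$ on $\cB$. The two indicators therefore have covariance $O(\Poi_{\theta_s\ell}(\by)^2\ell/n)$. So the variance of $N$ is $O(m+m^2\ell/n)$, and $m\le n$ finishes the proof.
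\end{proof}

\section{Main theoretical results}\label{sec:main}

\subsection{The concealment exponent}

Fix a channel and a quantizer. Under the honest source, about $n^{1-e_s}$ vertices have label $s$, symbol $v$, public profile $z\ell$ and private profile $y\ell$, where
\[
e_s(v,z,y)=a_s(v)+f_s(z)+g_s(y).
\]

\begin{definition}
With $z$ and $y$ ranging over $\mathbb R_+^k$, let
\begin{align*}
D_n&=\min_{s\ne t}\ \min_{v,z,y}\ \max\{e_s(v,z,y),\,e_t(v,z,y)\},\\
b_t(v,z)&=\min_y\Bigl[g_t(y)+\tfrac12\max_{s\ne t}\bigl(1-e_s(v,z,y)\bigr)_+\Bigr],\\
c_t(v,z)&=\min\Bigl\{b_t(v,z),\ \tfrac12\bigl(1-f_t(z)\bigr)\Bigr\}.
\end{align*}
The \emph{concealment exponent} and the \emph{verification divergence} are
\[
B_n=\max_{t,v,z}c_t(v,z),\qquad
\kappa_\rho=\min_{s\ne t}\ \min_z\ \max\{f_t(z),\ f_s(z)+g_s(\bar\mu_t)\}.
\]
Finally, $R_n=\max\{1-D_n,B_n\}$.
\end{definition}

To interpret $c_t$, suppose that a forger gives the symbol $v$ to $n^{c}$ extra vertices with label $t$ and public profile $z\ell$. This adds about $n^{c-g_t(y)}$ vertices at private profile $y\ell$. The excess is visible if it is larger than $1$ and larger than the standard deviation of the count from the other communities. That happens for some $y$ when $c>b_t(v,z)$. The same vertices are also missing from their usual symbols, which is visible when $c>(1-f_t(z))/2$.

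\begin{proposition}\label{prop:basic}
The following hold.
\begin{enumerate}[(i)]
\item If the quantizer is sufficient, then $\min\{2,\liminf D_n\}=\min\{2,D\}$.
\item We have
\[
\kappa_\rho=\min_{s\ne t}\max_{\lambda\in[0,1]}\bigl[\rho\,C_\lambda(\mu_s,\mu_t)+\lambda(1-\rho)\Gamma(\mu_t\|\mu_s)\bigr]\ \ge\ I .
\]
In particular $\kappa_0=\min_{s\ne t}\Gamma(\mu_t\|\mu_s)$, and $\kappa_\rho\to I$ as $\rho\to1$.
\item We have $0\le B_n\le\frac12(1-\kappa_\rho)_+$. If $\kappa_\rho<1$, then $\liminf B_n>0$.
\item Let $\rho=0$. If $k=2$, or if the honest data are the labels themselves and $T$ is the identity, then
\[
B_n\to B^*:=\max_{s\ne t}\ \max_{\lambda\in[1,2]}\frac{\lambda-1+C_\lambda(\mu_t,\mu_s)}{\lambda}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Write $\max\{e_s,e_t\}=\max_{\lambda\in[0,1]}[\lambda e_s+(1-\lambda)e_t]$. The minimax theorem and \eqref{eq:tilt} give
\[
D_n=\min_{s\ne t}\min_v\max_{\lambda\in[0,1]}\bigl[\lambda a_s(v)+(1-\lambda)a_t(v)+C_\lambda(\mu_s,\mu_t)\bigr].
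\]
The summand in \eqref{eq:D} is $\Psi(K_s(u),K_t(u))$, where $\Psi$ is monotone, concave, homogeneous of degree one, and at most the smaller of its arguments. Its sum over a cell is therefore at most $\Psi(K_s(v),K_t(v))$. If $a_s(v),a_t(v)<2$, the sum is at least a third of this value by \eqref{eq:suff}. Otherwise both are at most $n^{-2}$. There are $n^{o(1)}$ cells, so (i) follows.

(ii) The formula follows from the same exchange of minimum and maximum. That exchange also gives $\max\{f_s(z)+g_s(y),f_t(z)+g_t(y)\}\ge I$ for all $z,y$. Taking $y=\bar\mu_t$ shows $\kappa_\rho\ge I$.

(iii) The choice $z=\rho\mu_t$ gives $c_t\ge0$. The choice $y=\bar\mu_t$ in $b_t$ gives the upper bound. Now let $s,t,z$ attain $\kappa_\rho<1$. Some $v$ has $K_s(v)\ge1/|\cV|$, so $a_s(v)=o(1)$. The continuous function $y\mapsto g_t(y)+\frac12(1-f_s(z)-g_s(y))_+$ has no zero and tends to infinity. Hence $b_t(v,z)$ is bounded away from $0$. Since $f_t(z)<1$, so is $c_t(v,z)$.

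(iv) In both cases at most one label $s\neq t$ contributes to $b_t(v,0)$, and the best $v$ has $a_s(v)=o(1)$. Since $\frac12x_+=\max_{\lambda\in[1,2]}(1-1/\lambda)x$, the corresponding limit of $b_t$ is
\[
\min_y\max_{\lambda\in[1,2]}\frac{\lambda-1+\lambda g_t(y)+(1-\lambda)g_s(y)}{\lambda}.
\]
The fraction is affine in $1/\lambda$, and convex in $y$ by \eqref{eq:tilt}. Exchange the minimum and the maximum and apply \eqref{eq:tilt}. Finally $c_t=b_t$, because $b_t\le1/2$.
\end{proof}

Thus the function $C_\lambda$ governs recovery for $\lambda\in[0,1]$ and concealment for $\lambda\in[1,2]$.

\subsection{Certification threshold for the DBM}

\begin{theorem}[Achievability]\label{thm:ach}
For every $\varepsilon>0$ and every quantizer $T$ there is a certifier that is valid at level $0$, uses only $P,\mathbf Q,\rho,\varepsilon,G_n$ and $(T(U_i))_{i\le n}$, and runs in polynomial time. For every channel $K$, under the honest source it satisfies the following w.h.p.
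\begin{enumerate}[(a)]
\item $\hat r\le n^{R_n+\varepsilon}$.
\item If $\kappa_\rho>1$ and $D_n\ge1+\varepsilon$, then $\hat r=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
Let $R_n$ be computed from a quantizer that is sufficient for $K$, and let $\varepsilon>0$. Consider any certifier that is valid at level $\zeta$. It may know $K$, read the unquantized data and use unlimited time. Along any sequence of $n$ with $R_n\ge\varepsilon$, under the honest source,
\[
\PP\bigl(\hat r\ge n^{R_n-\varepsilon}\bigr)\ge1-\zeta-o(1).
\]
\end{theorem}

The proofs are in Subsections~\ref{sub:suff} and~\ref{sub:conv}. Together with Proposition~\ref{prop:basic}(i) and (iii), the theorems give the following threshold.

\begin{corollary}[Certified exact recovery]\label{cor:exact}
Certified exact recovery is solvable, in polynomial time given the quantized data, if $\min\{D,\kappa_\rho\}>1$. It is not solvable if $\min\{D,\kappa_\rho\}<1$.
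\end{corollary}

\begin{remark}[When trust is unnecessary]
Suppose $D_n$ stays below $1$ by a constant. The proof of Theorem~\ref{thm:conv} shows that every estimator, even one that knows and trusts the channel, makes at least $n^{1-D_n-o(1)}$ errors w.h.p. If also $D_n\le(1+\kappa_\rho)/2$, then $R_n=1-D_n$ by Proposition~\ref{prop:basic}(iii). The certified radius then has the same exponent as the error of the best trusting estimator.
\end{remark}

Next let the data be a proposed partition. Thus $\cU=[k]$, and the honest source is $U^n=X^n$. Here $D_n\ge2$, and $B_n=B$ does not depend on $n$. Say that a test \emph{detects $m$ wrong labels} if it accepts w.h.p.\ under the honest source, while $\PP(\text{accept},\ \dist(U^n,X^n)\ge m)=o(1)$ uniformly over sources.

\begin{corollary}[Testing a proposed partition]\label{cor:test}
A polynomial-time test detects $n^\beta$ wrong labels if $\beta>B$, and no test does if $0\le\beta<B$. A single wrong label can be detected if $\kappa_\rho>1$, and cannot if $\kappa_\rho<1$. When $\rho=0$, we have $B=B^*$.
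\end{corollary}
\begin{proof}
For $\beta>B$, run the certifier with $\varepsilon<\beta-B$ and accept if $\dist(U^n,\hat X^n)\le\hat r\le n^{B+\varepsilon}$. Honest data are accepted w.h.p. If the radius is correct, acceptance implies $\dist(U^n,X^n)\le2n^{B+\varepsilon}<n^\beta$. For $\kappa_\rho>1$, accept if $\dist(U^n,\hat X^n)=\hat r=0$.

Conversely, let $B>0$. The source in Case 2 of the proof of Theorem~\ref{thm:conv} gives a wrong label to $n^{B-\varepsilon/3+o(1)}$ vertices w.h.p., and changes the law of $(G_n,U^n)$ by $o(1)$ in total variation. Here $\varepsilon$ is arbitrarily small. The claim for $\kappa_\rho<1$ follows by Proposition~\ref{prop:basic}(iii).
\end{proof}

\begin{remark}[A square-root law for private edges]
Suppose $I<1$. If the forger sees the whole graph, data are worthless. The forger can draw labels from the posterior given $G_n$ and generate honest data from them. Then $(G_n,U^n)$ has the honest law, but $\hat X^n$ is a randomized function of $G_n$. By Case 1 of the proof of Theorem~\ref{thm:conv}, applied with constant data, it makes at least $n^{1-I-o(1)}$ errors. So the radius is that large even for perfect honest data.

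For every $\rho<1$, in contrast, $B_n\le(1-I)/2$ by Proposition~\ref{prop:basic}. This is tight as $\rho\to1$. Indeed, take $s,t$ attaining $I$, a point $z$ with $\max\{f_s(z),f_t(z)\}=\rho I$, and $v$ with $a_s(v)=o(1)$. Then \eqref{eq:tilt} with $\lambda=2$ gives $2B_n\ge1-\rho I+(1-\rho)C_2(\mu_t,\mu_s)-o(1)$.
\end{remark}

\begin{example}[Two symmetric communities]\label{ex:sym}
Let $P=(1/2,1/2)$, and let $\mathbf Q$ have diagonal entries $a$ and off-diagonal entries $b\neq a$. Then
\[
I=\frac{(\sqrt a-\sqrt b)^2}{2},\qquad \kappa_0=\frac{a-b}{2}\log\frac ab\ \ge\ 4I,\qquad
C_\lambda=\frac{a+b-a^\lambda b^{1-\lambda}-b^\lambda a^{1-\lambda}}{2}.
\]
For $\rho\le1/2$, the maximum in Proposition~\ref{prop:basic}(ii) is at $\lambda=1$, so $\kappa_\rho=(1-\rho)\kappa_0$. If honest labels are erased with probability $n^{-\alpha}$, then $D=I+\alpha$ \citep{SN,ADJP}. At $\rho=0$ the threshold for certified exact recovery is therefore $\min\{I+\alpha,\kappa_0\}=1$, and the optimal radius has exponent $\max\{1-I-\alpha,B^*\}$.
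\end{example}

\subsection{An Algorithm for Certified Recovery}

The algorithm groups the vertices by symbol and public profile. The source can influence how many members of each community a group contains, but it cannot see their private profiles. We use those profiles to compute an upper confidence bound on each of these numbers, and then decode as if the bounds were the truth.

A forger might try to mask an excess of one community by a deficit of another. The next lemma shows that such cancellation cannot persist over neighbouring profiles, even far out in the tails.

\begin{lemma}[Local separation of Poisson mixtures]\label{lem:prony}
Let $\theta_1,\dots,\theta_k\in(0,M]^k$ satisfy $\|\theta_s-\theta_t\|_\infty\ge c>0$ for $s\ne t$. Let $F=\sum_s\delta_s\Poi_{\theta_s\ell}$ with real coefficients $\delta_s$. There is $C=C(k,M,c)$ such that, for all $t\in[k]$ and $\by\in\cB$,
\[
|\delta_t|\,\Poi_{\theta_t\ell}(\by)\le C\max\bigl\{|F(\by+h)|:\ h\in\mathbb Z_+^k,\ \|h\|_1<k\bigr\}.
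\]
\end{lemma}
\begin{proof}
Define $(S_jF)(\by)=\frac{\by_j+1}{\ell}F(\by+\mathbf 1_j)$. Then $S_j\Poi_{\theta_s\ell}=\theta_{sj}\Poi_{\theta_s\ell}$. For each $s\ne t$ choose $j(s)$ with $|\theta_{t,j(s)}-\theta_{s,j(s)}|\ge c$. We get
\[
\prod_{s\ne t}\bigl(S_{j(s)}-\theta_{s,j(s)}\bigr)F=\delta_t\prod_{s\ne t}\bigl(\theta_{t,j(s)}-\theta_{s,j(s)}\bigr)\,\Poi_{\theta_t\ell}.
\]
At $\by\in\cB$, the left side is a sum of $2^{k-1}$ values $F(\by+h)$ with bounded coefficients.
\end{proof}

\noindent{\sc Certified Recovery Algorithm}

\noindent\textbf{Inputs:} the marked graph, the symbols $T(U_i)$, the parameters $P,\mathbf Q,\rho$, and a constant $\eta\in(0,1/10)$. Put $L=n^\eta$, and choose $\gamma>0$ with
\begin{equation}\label{eq:gamma}
kM|\log(1-\gamma)|+\gamma Q_{\max}\le\eta/2 .
\end{equation}
\textbf{Output:} a labeling $\hat X^n$ and a radius $\hat r$.

\begin{enumerate}
\item \textbf{Pilot partition.} Put each edge in a graph $G'$ independently with probability $\gamma$. Compute $\sigma$ from $G'$ by Theorem~\ref{thm:AS}. Rename its classes so that their proportions, and their edge densities in $G'$ divided by $\gamma\ell/n$, are as close as possible to $P$ and $\mathbf Q$.

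\item \textbf{Profiles.} Among the edges outside $G'$, let $Z_i$ and $Y_i$ count the public and the private edges from $i$ to each class of $\sigma$. Let $N(v,\bz,\by)$ be the number of vertices with $(T(U_i),Z_i,Y_i)=(v,\bz,\by)$.

\item \textbf{Calibration.} Let $\theta^\circ_s=(1-\gamma)\bar\mu_s$. For $s,j\in[k]$ define
\[
\phi_{sj}(x)=\frac{x_j-\theta^\circ_{sj}}{p_s}\prod_{t\ne s}\frac{\|x-\theta^\circ_t\|_2^2}{\|\theta^\circ_s-\theta^\circ_t\|_2^2},\qquad
\Phi(\theta)_{sj}=\sum_tp_t\,\phi_{sj}(\theta_t).
\]
Obtain $\phi^*_{sj}(\by)$ by expanding $\phi_{sj}$ in monomials and replacing each power $x_h^d$ by $\by_h(\by_h-1)\cdots(\by_h-d+1)/\ell^d$. Let $\hat\Phi_{sj}=\frac1n\sum_i\phi^*_{sj}(Y_i)$. Starting at $\theta^\circ$, apply the map $\theta\mapsto\theta-\Phi(\theta)+\hat\Phi$ a total of $\lceil2\ell\rceil$ times, to precision $1/n$. Call the result $\hat\theta$ and set $\hat\Pi_s=\Poi_{\hat\theta_s\ell}$.

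Compute $\hat\Pi^0_s$ in the same way from the $Z_i$, with $\rho\mu_s$ in place of $\bar\mu_s$. If $\rho=0$, let $\hat\Pi^0_s$ be the point mass at $0$.

\item \textbf{Confidence bounds.} Let $\mathcal C$ be the polytope of nonnegative arrays $(x_{v\bz s})$ such that, for all $v$, $s$ and $\bz,\by\in\cB$,
\begin{align}
\Bigl|N(v,\bz,\by)-\sum_tx_{v\bz t}\hat\Pi_t(\by)\Bigr|&\le L^4\Bigl(1+\sqrt{N(v,\bz,\by)}\Bigr),\label{eq:LP1}\\
\Bigl|\sum_{v'}x_{v'\bz s}-np_s\hat\Pi^0_s(\bz)\Bigr|&\le L^4\sqrt{n\hat\Pi^0_s(\bz)}.\label{eq:LP2}
\end{align}
Compute $\bar n_{v\bz s}=\max\{x_{v\bz s}:x\in\mathcal C\}$.

\item \textbf{Return.} Give every vertex counted by $N(v,\bz,\by)$ a label $\hat s=\hat s(v,\bz,\by)$ that maximizes $\bar n_{v\bz s}\hat\Pi_s(\by)$ over $s$. Set
\[
\hat r=\Bigl\lfloor2L\sum_{v,\bz,\by}\ \sum_{s\ne\hat s(v,\bz,\by)}\bar n_{v\bz s}\hat\Pi_s(\by)\Bigr\rfloor .
\]
\end{enumerate}
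If a degree exceeds $M\ell$, an iterate in Step 3 leaves $(0,M]^{k\times k}$, or $\mathcal C$ is empty, return any labeling and $\hat r=n$.

The linear programs have $n^{o(1)}$ variables and constraints, so everything after Step 1 takes time $n^{1+o(1)}$. Step 3 is needed because the errors of $\sigma$ can shift the Poisson means by far more than \eqref{eq:LP1} tolerates.

\subsection{Proof of Sufficiency}\label{sub:suff}

W.h.p.\ all degrees are $O(\ell)$, so the $o(n)$ errors of $\sigma$ affect $o(n\ell)$ edges. After the renaming in Step 1, $\sigma$ therefore agrees outside $o(n)$ vertices with $\pi(X^n)$, for a permutation $\pi$ that preserves $P$ and $\mathbf Q$. We argue conditionally on $(X^n,G',\sigma)$, which determines $\pi$. Replacing $X^n$ by $\pi(X^n)$ leaves the edge probabilities unchanged. It permutes the laws $K_s$, which changes neither $D_n$ nor $B_n$. So we take $\pi$ to be the identity.

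Let $n_{v\bz s}$ be the number of vertices with $(T(U_i),Z_i,X_i)=(v,\bz,s)$. Let $N_s(v,\bz,\by)$ be the number of these that have $Y_i=\by$.

\begin{lemma}\label{lem:good}
With probability $1-o(1)$, uniformly over sources, the following hold for all indices.
\begin{enumerate}[(i)]
\item $\hat\theta=\theta^\circ+o(1)$, and both $\hat\Pi_s(\by)\,n^{g_s(y)}$ and $\hat\Pi^0_s(\bz)\,n^{f_s(z)}$ lie in $[1/L,L]$.
\item $N_s(v,\bz,\by)\le2L\,n_{v\bz s}\hat\Pi_s(\by)$.
\item The array $(n_{v\bz s})$ belongs to $\mathcal C$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Counts.} Condition further on $G^{\rm pub}$ and $U^n$. This fixes every $n_{v\bz s}$. Let $c=(1-\gamma)(1-\rho)$. The source depends only on $(X^n,G^{\rm pub})$, so the pairs outside $G'\cup G^{\rm pub}$ are still independent. A pair with original edge probability $W$ is now an edge with probability $cW/(1-(1-c)W)$. Hence Lemma~\ref{lem:count} applies, with rates $\theta=\theta^\circ+o(1)$. Write $\Pi_s=\Poi_{\theta_s\ell}$. There are $n^{o(1)}$ index tuples, so by the Markov and Chebyshev inequalities, w.h.p.\ all of them satisfy
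\begin{equation}\label{eq:conc1}
N_s(v,\bz,\by)\le L\,n_{v\bz s}\Pi_s(\by),\qquad
|N_s(v,\bz,\by)-n_{v\bz s}\Pi_s(\by)|\le L\sqrt{n_{v\bz s}\Pi_s(\by)} .
\end{equation}
If $\rho>0$, Lemma~\ref{lem:count} also applies to the public edges outside $G'$, given only $(X^n,G',\sigma)$. It gives Poisson laws $\Pi^0_s$ with rates $(1-\gamma)\rho\mu_s+o(1)$. With $n_s$ the size of community $s$, w.h.p.
\begin{equation}\label{eq:conc2}
\Bigl|\sum_vn_{v\bz s}-n_s\Pi^0_s(\bz)\Bigr|\le L\sqrt{n\Pi^0_s(\bz)},\qquad |n_s-np_s|\le L\sqrt n .
\end{equation}
The sum over $v$ does not depend on the data. If $\rho=0$, then \eqref{eq:conc2} holds with $\Pi_s^0=\hat\Pi_s^0$.

\emph{Calibration.} Summing \eqref{eq:conc1} shows that the empirical law of the $Y_i$ is within $Ln^{-1/2+o(1)}$ of $\sum_tp_t\Pi_t$ at each point of $\cB$. By the formula for Poisson factorial moments, $\phi^*_{sj}$ has mean $\phi_{sj}(\theta_t)$ under $\Pi_t$. It is bounded on $\cB$, and by Cauchy--Schwarz the complement of $\cB$ contributes $O(1/n)$ to this mean. Hence $\hat\Phi=\Phi(\theta)+O(L^2/\sqrt n)$.

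The gradient of $\phi_{sj}$ at $\theta_t^\circ$ is $\mathbf 1_j/p_s$ if $t=s$, and $0$ otherwise. So the Jacobian of $\Phi$ at $\theta^\circ$ is the identity, and it is within $1/2$ of the identity in operator norm on a fixed ball around $\theta^\circ$. In that ball, one iteration $\xi\mapsto\xi'$ satisfies
\[
\|\xi'-\theta\|\le\tfrac12\|\xi-\theta\|+O(L^2/\sqrt n).
\]
Thus the iterates stay in the ball and $\hat\theta=\theta+O(L^2/\sqrt n)$. The same argument applies to the public profiles. On $\cB$ we obtain
\begin{equation}\label{eq:calib}
\hat\Pi_s=\Pi_s\bigl(1+O(\ell L^2/\sqrt n)\bigr),\qquad \hat\Pi^0_s=\Pi^0_s\bigl(1+O(\ell L^2/\sqrt n)\bigr).
\end{equation}
Now (i) follows from \eqref{eq:stirling} and \eqref{eq:gamma}, and (ii) follows from \eqref{eq:conc1}.

\emph{Feasibility.} Put $N=N(v,\bz,\by)$ and $m=\sum_sn_{v\bz s}\Pi_s(\by)\le n$. By \eqref{eq:conc1}, $|N-m|\le kL\sqrt m$, so $\sqrt m\le\sqrt N+kL$. By \eqref{eq:calib}, the left side of \eqref{eq:LP1} at the true counts is
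\[
O(\ell L^2\sqrt m)=O\bigl(\ell L^3(1+\sqrt N)\bigr).
\]
So \eqref{eq:LP1} holds. By \eqref{eq:conc2} and \eqref{eq:calib}, the left side of \eqref{eq:LP2} is $O\bigl(\ell L^2(n\Pi_s^0(\bz))^{1/2}\bigr)$, so \eqref{eq:LP2} holds as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Work on the event of Lemma~\ref{lem:good}.

\emph{Validity.} By (iii), $n_{v\bz s}\le\bar n_{v\bz s}$. The number of errors is the integer $\sum_{v,\bz,\by}\sum_{s\ne\hat s}N_s(v,\bz,\by)$, and by (ii) it is at most $\hat r$. This holds for every source.

\emph{Width of the polytope.} Now let the source be honest. Write $A\lesssim A'$ if $A\le n^{C\eta}A'$ for all large $n$, with $C$ an absolute constant. The data are independent of the graph given the labels. So Lemma~\ref{lem:count} and Markov's inequality give, w.h.p.\ for all indices,
\begin{equation}\label{eq:honest}
n_{v\bz s}\lesssim n^{1-a_s(v)-f_s(z)} .
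\end{equation}
Fix $\bz$, a label $t$ and a point $x\in\mathcal C$. Put
\[
\delta_v=x_{v\bz t}-n_{v\bz t},\qquad
m_v(\by)=\sum_{s\ne t}n_{v\bz s}\hat\Pi_s(\by)\ \lesssim\ \max_{s\ne t}n^{1-e_s(v,z,y)}.
\]
Both $x$ and the true counts satisfy \eqref{eq:LP1}. So $F=\sum_s(x_{v\bz s}-n_{v\bz s})\hat\Pi_s$ satisfies $|F|\le2L^4(1+\sqrt{N(v,\bz,\cdot)})$ on $\cB$. Apply Lemma~\ref{lem:prony}, bound $N$ by Lemma~\ref{lem:good}(ii), and use $\hat\Pi_s(\by+h)=O(\ell^k\hat\Pi_s(\by))$ for $\|h\|_1<k$. Whenever $y\in[0,M-1]^k$, this gives
\begin{equation}\label{eq:key}
|\delta_v|\,\hat\Pi_t(\by)\lesssim1+\sqrt{n_{v\bz t}\hat\Pi_t(\by)}+\sqrt{m_v(\by)} .
\end{equation}

We use \eqref{eq:key} at two points. First, let $y^*$ attain the minimum defining $b_t(v,z)$. Then $g_t(y^*)\le1/2$, so $y^*\in[0,M-1]^k$. Take $\by=\lfloor y^*\ell\rfloor$, and apply $\sqrt w\le1+w$ to the middle term. The rate functions are uniformly continuous on the box, so
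\begin{equation}\label{eq:first}
|\delta_v|\lesssim n_{v\bz t}+n^{b_t(v,z)} .
\end{equation}

Second, take $\by=\lfloor\bar\mu_t\ell\rfloor$, where $1\lesssim\hat\Pi_t(\by)$. If $\delta_v<0$, then $|\delta_v|\le n_{v\bz t}$ because $x\ge0$, and the integer $n_{v\bz t}$ is at least $1$. In that case \eqref{eq:key} gives
\[
|\delta_v|\lesssim\sqrt{n_{v\bz t}}+\min\{n_{v\bz t},\,m_v(\by)\}\lesssim n^{(1-f_t(z))/2}+n^{1-D_n}.
\]
The last step uses \eqref{eq:honest} and the definition of $D_n$ at $y=\bar\mu_t$. By \eqref{eq:LP2}, $|\sum_v\delta_v|\lesssim n^{(1-f_t(z))/2}$. A positive $\delta_v$ is at most this sum plus the absolute values of the negative ones, of which there are $n^{o(1)}$. So for every $v$,
\begin{equation}\label{eq:second}
|\delta_v|\lesssim n^{(1-f_t(z))/2}+n^{1-D_n}.
\end{equation}
Take the better of \eqref{eq:first} and \eqref{eq:second}, and maximize over $x\in\mathcal C$. For all $v,\bz,\by,t$ we get
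\[
\bar n_{v\bz t}\hat\Pi_t(\by)\lesssim n^{E_t},\qquad
E_t:=\max\bigl\{1-e_t(v,z,y),\ 1-D_n,\ c_t(v,z)-g_t(y)\bigr\}.
\]
Each term in the sum defining $\hat r$ is at most the corresponding term for $\hat s$. There are $n^{o(1)}$ terms, so
\begin{equation}\label{eq:r}
\hat r\lesssim\max_{v,\bz,\by}\ \max_{s\ne t}\ n^{\min\{E_s,E_t\}} .
\end{equation}

\emph{Part (a).} Name the two labels so that $e_t\ge e_s$. Then $e_t\ge D_n$, so $E_t\le\max\{1-D_n,B_n\}=R_n$. Choose $\eta$ small in \eqref{eq:r}.

\emph{Part (b).} Choose $\tau\in(0,\varepsilon)$ so small that $\kappa_\rho>1+4\tau$ and that, for all $s,t$,
\[
g_t(y)<\tau\quad\Longrightarrow\quad g_s(y)\ge g_s(\bar\mu_t)-(\kappa_\rho-1)/2 .
\]
Suppose $E_s,E_t>-\tau$, where $s\ne t$ and $e_t\ge e_s$. The first two entries of $E_t$ are at most $-\varepsilon$, so $c_t(v,z)-g_t(y)>-\tau$. In particular $f_t(z)<1+2\tau<\kappa_\rho$. By the definition of $\kappa_\rho$,
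\[
f_{s'}(z)+g_{s'}(\bar\mu_t)\ge\kappa_\rho>1\qquad\text{for all }s'\ne t .
\]
Evaluating the definition of $b_t$ at $\bar\mu_t$ now gives $b_t(v,z)=0$, and therefore $g_t(y)<\tau$. It follows that $f_s(z)+g_s(y)>1+2\tau$. Hence
\[
E_s\le\max\Bigl\{1-f_s(z)-g_s(y),\ -\varepsilon,\ \tfrac12\bigl(1-f_s(z)-g_s(y)\bigr)\Bigr\}<-\tau,
\]
a contradiction. So $\hat r\lesssim n^{-\tau}$ by \eqref{eq:r}. Since $\tau$ does not depend on $\eta$, the integer $\hat r$ is $0$ when $\eta$ is small.
\end{proof}

\subsection{Converse results}\label{sub:conv}

We construct a source that looks honest but forces many errors. Fix $\varepsilon>0$ and let $S$ consist of the first $\lfloor n^{1-\varepsilon/3}\rfloor$ vertices. Condition on the labels outside $S$, and assume that the communities there have sizes $(p_j+o(1))n$, as they do w.h.p.

In this subsection, for $i\in S$, the vectors $Z_i$ and $Y_i$ count the public and private edges from $i$ to each \emph{true} community outside $S$. Given $X_i$, the coordinates of $Z_i$ are independent binomials, and so are those of $Y_i$ given $(X_i,Z_i)$. The first paragraph of the proof of Lemma~\ref{lem:count} and \eqref{eq:stirling} give, uniformly for $\bz,\by\in\cB$,
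\begin{equation}\label{eq:point}
\PP(Z_i=\bz\mid X_i=s)=n^{-f_s(z)+o(1)},\qquad
\PP(Y_i=\by\mid X_i=s,Z_i=\bz)=n^{-g_s(y)+o(1)} .
\end{equation}
The second law gives mass $O(n^{-3})$ to the complement of $\cB$.

Call a source \emph{local} if it is honest outside $S$ and draws each $U_i$, $i\in S$, independently from one fixed conditional law given $(X_i,Z_i)$. This is allowed, since $Z_i$ is a function of $(X^n,G^{\rm pub})$. Put $O_i=(U_i,Z_i,Y_i)$. Under a local source the pairs $(X_i,O_i)$, $i\in S$, are i.i.d. We denote their law by $J$ and its marginal on $O_i$ by $\bar J$.

Given the profiles, the outside neighbours of each $i\in S$ are uniform within their communities. Hence all of $(G_n,U^n)$, except the edges inside $S$, can be generated from $(O_i)_{i\in S}$ and the outside labels by a rule that does not depend on the source.

We generate the edges inside $S$ in two stages. Let $H$ be an independent Erd\H os--R\'enyi graph on $S$ with edge probability $2Q_{\max}\ell/n$. Keep each edge $\{i,i'\}$ of $H$ with probability $Q_{X_iX_{i'}}/(2Q_{\max})$, and then mark it. For fixed $d$, the expected number of $d$-vertex trees in $H$ is $O(n(\ell n^{-\varepsilon/3})^{d-1})$. So w.h.p.\ all components of $H$ have size bounded in terms of $\varepsilon$, and all but $o(|S|)$ vertices are isolated. We condition on such an $H$.

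\begin{lemma}[Ambiguous vertices]\label{lem:amb}
Suppose that a local source has $J(s,\cdot)\ge w\omega$ and $J(t,\cdot)\ge w\omega$, for labels $s\ne t$, a pmf $\omega$, and a number $w$ with $w|S|\to\infty$. Then every estimator has $\dist(\hat X^n,X^n)\ge w|S|/3$ w.h.p.
\end{lemma}
\begin{proof}
Sample from $J$ as follows. With probability $2w$, call the vertex \emph{blank}, draw $O_i$ from $\omega$, and draw $X_i$ uniformly from $\{s,t\}$, independently. Otherwise use the normalized remainder of $J$. W.h.p.\ at least $w|S|$ vertices are blank and isolated in $H$. Given this set, the other labels and $(G_n,U^n)$, their labels are independent fair choices between $s$ and $t$. By Hoeffding's inequality and a union bound over the $k!$ permutations, w.h.p.\ at least a third of them are misclassified.
\end{proof}

The next lemma compares two sources. We cannot dispose of the edges inside $S$ by revealing the labels of their endpoints, because one revealed forgery could expose the source.

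\begin{lemma}[Indistinguishable sources]\label{lem:ind}
For two local sources with laws $J$ and $J'$, let
\[
\Delta=\sum_o\frac{\bigl(\sum_s|J(s,o)-J'(s,o)|\bigr)^2}{\bar J(o)+\bar J'(o)} .
\]
If $|S|\Delta\to0$, the two laws of $(G_n,U^n)$ are at total variation distance $o(1)$.
\end{lemma}
\begin{proof}
For a component $A$ of $H$, let $\xi$ record whether each of its edges is dropped, public or private. It suffices to compare the laws of the observations $((O_i)_{i\in A},\xi)$, which are independent across components. If vertex $i$ uses the law $J_i\in\{J,J'\}$, the observation has pmf
\[
F(o,\xi)=\sum_{x\in[k]^A}\psi(\xi\mid x)\prod_{i\in A}J_i(x_i,o_i).
\]
The component has bounded size, and each probability of keeping an edge lies between a positive constant and $1/2$. So there are a pmf $\psi_0$ and a constant $C$ with $\psi_0/C\le\psi(\cdot\mid x)\le C\psi_0$ for all $x$.

Let $F'$ be obtained from $F$ by switching one vertex $i$ from $J$ to $J'$. With $\Lambda=\psi_0(\xi)\prod_{i'\ne i}\bar J_{i'}(o_{i'})$,
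\[
|F-F'|\le C\Lambda\sum_s|J(s,o_i)-J'(s,o_i)|,\qquad F+F'\ge C^{-1}\Lambda\bigl(\bar J(o_i)+\bar J'(o_i)\bigr).
\]
Therefore
\[
\sum\bigl(\sqrt F-\sqrt{F'}\bigr)^2\le\sum\frac{(F-F')^2}{F+F'}\le C^3\Delta .
\]
By the triangle inequality, switching all vertices of $A$ costs $O(\Delta)$ in squared Hellinger distance. That quantity is subadditive over independent components, so the total is $O(|S|\Delta)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $J$ be the law for the honest source. We find a local source $J'$ such that
\begin{enumerate}[(I)]
\item Lemma~\ref{lem:amb} applies to $J'$ with $w=n^{R_n-1-o(1)}$, and
\item $\Delta\le n^{-1+o(1)}$.
\end{enumerate}
This is enough. By (I), under $J'$ there are w.h.p.\ at least $n^{R_n-\varepsilon/3-o(1)}\ge n^{R_n-\varepsilon}$ errors. Validity then forces $\hat r\ge n^{R_n-\varepsilon}$ with probability at least $1-\zeta-o(1)$ under $J'$. By (II) and Lemma~\ref{lem:ind}, the same holds under $J$.

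By \eqref{eq:suff} and \eqref{eq:point},
\begin{equation}\label{eq:dom}
J(s,u,\bz,\by)\ge n^{-e_s(v,z,y)-o(1)}\,\nu_v(u)\qquad\text{whenever }e_s(v,z,y)<2 .
\end{equation}
The optimal points $z,y$ used below lie in $[0,M-1]^k$. Rounding them to $\bz=\lfloor z\ell\rfloor$ and $\by=\lfloor y\ell\rfloor$ changes all exponents by $o(1)$.

\emph{Case 1: $R_n=1-D_n$.} Take $J'=J$, so that $\Delta=0$. Let $s,t,v,z,y$ attain $D_n<1$. By \eqref{eq:dom}, (I) holds with $\omega$ the product of $\nu_v$ and the point mass at $(\bz,\by)$.

\emph{Case 2: $R_n=B_n$.} Let $t,v,z$ attain $B:=B_n\ge\varepsilon$. Thus
\begin{equation}\label{eq:two}
2B\le1-f_t(z),\qquad B\le g_t(y)+\tfrac12\max_{s\ne t}\bigl(1-e_s(v,z,y)\bigr)_+\quad\text{for all }y .
\end{equation}
Put $q=n^{B-1+f_t(z)}\le n^{-B}$. The forger first draws honest data. Then, for each $i\in S$ with $X_i=t$ and $Z_i=\bz$, with probability $q$ it replaces $U_i$ by a fresh sample from $\nu_v$. By \eqref{eq:point}, each vertex of $S$ is forged with probability $w_0=n^{B-1+o(1)}$. The resulting law is $J'=J-J^-+J^+$. Here $J^-$ is $q$ times the restriction of $J$ to $\{X_i=t,Z_i=\bz\}$, and $J^+$ is supported on the same event, with
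\[
J^+(t,u,\bz,\by)=w_\by\,\nu_v(u),\qquad w_\by=w_0\,\PP(Y_i=\by\mid X_i=t,Z_i=\bz).
\]

To prove (I), take $y=\bar\mu_t$. Then $w_\by=n^{B-1+o(1)}$, and $J'\ge J^+$. By \eqref{eq:two}, some $s\ne t$ has $e_s(v,z,y)\le1-2B$. Since $J'(s,\cdot)=J(s,\cdot)$, the bound \eqref{eq:dom} gives (I), again with $\omega$ the product of $\nu_v$ and the point mass at $(\bz,\by)$.

To prove (II), use $|J-J'|\le J^-+J^+$ and $J'\ge J^+$ to get
\[
\Delta\le2\sum_o\frac{\bar J^-(o)^2}{\bar J(o)}+2\sum_o\frac{\bar J^+(o)^2}{\bar J(o)+\bar J^+(o)} .
\]
Since $\bar J^-\le q\bar J$, the first sum is at most $qw_0=n^{2B-2+f_t(z)+o(1)}$. This is at most $n^{-1+o(1)}$ by \eqref{eq:two}.

Split the second sum according to the private profile $\by$. Each profile contributes at most $w_\by$, so those outside $\cB$ contribute $O(n^{-3})$ in total. For $\by\in\cB$ we have $w_\by=n^{B-1-g_t(y)+o(1)}$. If $B\le g_t(y)$, this is at most $n^{-1+o(1)}$. Otherwise \eqref{eq:two} gives a label $s\ne t$ with $e_s(v,z,y)\le1-2(B-g_t(y))<1$. By \eqref{eq:dom}, the contribution of $\by$ is then at most
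\[
w_\by^2\,n^{e_s(v,z,y)+o(1)}\le n^{-1+o(1)} .
\]
Since $|\cB|=n^{o(1)}$, (II) follows.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

We evaluate the formulas of Example~\ref{ex:sym} at $b=10$ and $\rho=0$, for the erasure exponents used in the experiments of \citet{ADJP}. The entries are asymptotic critical values of $a$, computed from the formulas.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\alpha=0.2$ & $\alpha=0.4$ & $\alpha=0.6$ & $\alpha=0.8$\\
\midrule
Graph alone & 20.94 & 20.94 & 20.94 & 20.94\\
Trusted data & 19.60 & 18.13 & 16.46 & 14.40\\
Untrusted data, certified & 19.60 & 18.13 & 16.46 & 14.96\\
\bottomrule
\end{tabular}
\end{center}

In the first three columns trust is unnecessary. In the last, exact recovery is possible but cannot be certified for $14.40<a<14.96$. No improvement of the data lowers the value $14.96$, at which $\kappa_0=1$.

Well below this value, the graph is still far better at checking than at finding. At $a=12$ we have $I\approx0.046$, so an estimator that uses only the graph makes at least about $n^{0.954}$ errors. The maximum defining $B^*$ is at $\lambda=2$ and equals $19/60$. The same graph thus certifies a correct proposal to within about $n^{0.317}$ errors.

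\section{Conclusion}\label{sec:conc}

We determined what vertex data can be shown to achieve when they are not trusted. The optimal certified error is the larger of the unavoidable error $n^{1-D}$ and the number $n^B$ of forgeries that fit inside the fluctuations of the graph. When $\kappa_\rho>1$, the Chernoff--TV threshold is attained together with a certificate of correctness. When $\kappa_\rho<1$, no data, however good, allow exact recovery to be certified.

We have not treated the boundary $\min\{D,\kappa_\rho\}=1$, or matrices $\mathbf Q$ with zero entries or repeated columns. Our algorithm also knows which edges are public. If the forger sees a random subset of edges that the certifier cannot identify, Theorem~\ref{thm:conv} still applies, but we do not know the optimal radius.

\end{document}
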